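\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{\mathcal{P}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
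\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Well-posedness of diffusive optimal transport flows\\ without displacement smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein gradient flow of the unregularized optimal transport cost plus the entropies of its marginals, a system of Fokker--Planck equations coupled through Kantorovich potentials. On compact convex domains of any dimension, for any number of marginals and any Lipschitz cost, we prove that it has a unique solution starting from every family of probability measures, and that two solutions satisfy $\bW_2(\bmu^t,\bnu^t)\le Ce^{-\kappa t}\bW_2(\bmu^0,\bnu^0)$. The result holds for every functional that is convex in the linear sense and Lipschitz for $W_1$: neither displacement semi-convexity nor differentiability is needed. As applications, we show that the flows with entropic regularization $\eps$ converge to the unregularized flow at rate $\sqrt{\eps\log(1/\eps)}$ and, for $\Cc^2$ costs, that Brownian particles driven by their optimal matching converge to it at a polynomial rate. Both limits are uniform in time.
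\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Optimal transport, Wasserstein gradient flows, uniqueness, mean-field Langevin dynamics.\\
\textbf{\textit{MSC Classification---}} 49Q22, 35K40, 35A02, 60K35.}

\section{Introduction}\label{sec:intro}

This paper is about uniqueness and stability for diffusion equations coupled through an optimal transport problem. We begin with the case of two marginals. Let $\Xx_1,\Xx_2\subset\RR^d$ be compact convex sets with nonempty interior, and let $c:\Xx_1\times\Xx_2\to\RR$ be $L$-Lipschitz in each variable. For $\eps\ge0$ and $\bmu=(\mu_1,\mu_2)\in\Pp(\Xx_1)\times\Pp(\Xx_2)$, set
\[
E_\eps(\bmu)\coloneqq\min_{\gamma\in\Pi(\mu_1,\mu_2)}\int c\,\d\gamma+\eps H(\gamma|\mu_1\otimes\mu_2),
\]
where $\Pi(\mu_1,\mu_2)$ is the set of transport plans and $H(\cdot|\cdot)$ is the relative entropy, the last term being omitted if $\eps=0$. We write $H(\mu)=\int\mu\log\mu$ for the entropy relative to the Lebesgue measure.

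\subsection{The coupled system}
The gradient flow of $E_\eps(\bmu)+H(\mu_1)+H(\mu_2)$ for the product Wasserstein metric $\bW_2$ is
\begin{equation}\label{eq:two}
\left\{\begin{aligned}
\partial_t\mu_1&=\Delta\mu_1+\nabla\cdot(\mu_1\nabla\phi_1)\\
\partial_t\mu_2&=\Delta\mu_2+\nabla\cdot(\mu_2\nabla\phi_2)
\end{aligned}\right.
\end{equation}
with no-flux boundary conditions, where $(\phi_1^t,\phi_2^t)$ solves the dual problem of $E_\eps(\bmu^t)$ at each time.

For $\eps=0$, the $\phi_i$ are Kantorovich potentials; for the quadratic cost, the coupling is thus a Monge--Amp\`ere equation. Laborde~\cite{laborde} introduced this system to model the joint evolution of residents and services in a city. He constructed weak solutions in every dimension. He obtained uniqueness in dimension one, for a class of costs for which $E_0$ is displacement convex. In higher dimension $E_0$ is in general not even displacement semi-convex, and the potentials may be non-smooth and non-unique.

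For $\eps>0$ and $c\in\Cc^2$, Carlier, Chizat and Laborde~\cite{ccl} proved that $E_\eps$ is displacement smooth and deduced that \eqref{eq:two} is well posed. Their constants grow exponentially with $1/\eps$, so their result does not decide whether the original model is well posed, or whether the regularized flows have a limit as $\eps\to0$.

\subsection{Main result in the two-marginals case}
We answer both questions positively. The notion of solution is given in Def.~\ref{def:solution}.

\begin{theorem}\label{thm:two}
Let $\eps=0$ and let $c$ be $L$-Lipschitz in each variable. For every $\bmu^0\in\Pp(\Xx_1)\times\Pp(\Xx_2)$, system~\eqref{eq:two} has a unique solution starting from $\bmu^0$. There are $C,\kappa>0$, depending only on $L,\Xx_1,\Xx_2$, such that any two solutions satisfy
\[
\bW_2(\bmu^t,\bnu^t)\le Ce^{-\kappa t}\,\bW_2(\bmu^0,\bnu^0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

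The initial measures may be singular, and there is no twist or curvature assumption on the cost; for instance $c(x,y)=|x-y|$ is allowed. In fact only two properties of $E_0$ are used: it is convex for the \emph{linear} structure of measures, and it is Lipschitz for $W_1$. Our main result, Thm.~\ref{thm:main}, applies to every functional with these two properties. Its proof also gives the following consequences (see Thm.~\ref{thm:eps} and Thm.~\ref{thm:particles}).

\begin{corollary}
For $\eps\in(0,1/2]$, let $\bmu_\eps$ and $\bmu$ solve the regularized and the unregularized system with the same initial datum. Then
\[
\sup_{t\ge0}\bW_2(\bmu_\eps^t,\bmu^t)^2\le C\eps\log(1/\eps),
\]
where $C$ depends only on $L,\Xx_1,\Xx_2$.
\end{corollary}

\begin{corollary}
Let $c\in\Cc^2$. Consider two populations of $n$ reflected Brownian particles that are optimally matched at every instant, each particle drifting down the gradient of the cost to its current partner. Let $\hat\bmu^t$ be their empirical measures and let $\bmu$ be the unregularized solution starting from $\hat\bmu^0$. Then
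\[
\sup_{t\ge0}\E\,\bW_2(\hat\bmu^t,\bmu^t)^2\le Cn^{-\frac1{d(4d+6)}},
\]
where $C$ depends only on $\|c\|_{\Cc^2},\Xx_1,\Xx_2$.
\end{corollary}

We compare two solutions $\mu,\nu$ in the $H^{-1}$ norm weighted by their average $\rho=(\mu+\nu)/2$. With this weight, the difference of the potentials enters the time derivative only through its integral against $\mu-\nu$, and the sum of these integrals over the species has a favorable sign by linear convexity. No stability estimate for the potentials is therefore required. The price is an error term involving $\nabla\log\rho$, which is singular at $t=0$ and need not be bounded at later times. We control it by a Hardy inequality for Fokker--Planck equations with bounded measurable drift, whose constants are integrable in time uniformly over all initial measures (Prop.~\ref{prop:hardy}).

\subsection{Discussion of prior work}
Uniqueness for Wasserstein gradient flows is usually derived from displacement semi-convexity~\cite{ags}, as in~\cite{laborde,ccl}, or from Lipschitz dependence of the drift on the measure, as in~\cite{carlierlaborde}. Even for the quadratic cost and a fixed regular source, optimal maps depend on the target only in a H\"older way~\cite{gigli11,delalande}, which is not enough for a Gr\"onwall argument. When the quadratic transport cost appears with the opposite sign, the energy is displacement semi-convex; this is the setting of~\cite{berman}. To our knowledge, uniqueness of weak solutions of~\eqref{eq:two} with $\eps=0$ was open for $d\geq2$. The existence theory of~\cite{laborde} also allows nonlinear diffusions and a different cost for each species, and we do not treat these variants.

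Linear convexity is the basis of the convergence theory of mean-field Langevin dynamics~\cite{chizat,nitanda} and of its particle approximation~\cite{crw}. There, well-posedness comes from a separate smoothness assumption, such as \cite[Assumption~1]{chizat}. Closest to our approach is the work of Wang and Chizat~\cite{wangchizat}, who exploit linear convexity, or monotonicity in the sense of~\cite{lasrylions}, to get sharp rates near the equilibrium of displacement smooth dynamics. Gigli~\cite{gigli10} used linear convexity to prove uniqueness for the gradient flow of the entropy, by an argument that also needs the squared slope to be convex.

Several of our tools are classical. Differentiating a weighted $H^{-1}$ norm, applying Bochner's formula and integrating along a path of initial data is the method of Otto and Westdickenberg~\cite{ow}. The comparison of this norm with $W_2$ is in~\cite{peyre}. Lem.~\ref{lem:renyi} is a pointwise form of a computation familiar for R\'enyi divergences, see e.g.~\cite{vw}, and our Hardy inequality starts from the Li--Yau inequality~\cite{liyau}.

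Section~\ref{sec:multi} states the general theorem and Section~\ref{sec:proofs} proves it. Section~\ref{sec:applications} treats the vanishing regularization limit and the particle system.

\section{The multi-marginal case}\label{sec:multi}

\paragraph{Notation and assumptions on the domain}
Fix $N\ge1$, $L>0$ and compact convex sets $\Xx_1,\dots,\Xx_N\subset\RR^d$ with nonempty interior. Their boundaries need not be smooth. On $\bP\coloneqq\prod_i\Pp(\Xx_i)$ we use the distances
\[
\bW_1(\bmu,\bnu)\coloneqq\sum_iW_1(\mu_i,\nu_i),\qquad \bW_2(\bmu,\bnu)\coloneqq\Big(\sum_iW_2(\mu_i,\nu_i)^2\Big)^{1/2}.
\]
Let $\Lip_L$ be the set of families $\bphi=(\phi_i)_i$ of $L$-Lipschitz functions $\phi_i:\Xx_i\to\RR$. We write $\langle\bphi,\bmu\rangle=\sum_i\int\phi_i\,\d\mu_i$ and $\oplus\bphi(x)=\sum_i\phi_i(x_i)$. Time is written as a superscript, and measures are identified with their densities. The norm of $L^q(\d x)$ is $\|\cdot\|_q$ and, for a density $\rho$, the norm of $L^2(\rho)$ is $\|\cdot\|_\rho$. Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $L$, $N$ and the domains. They never depend on the initial data.

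\subsection{Convex Lipschitz functionals}
Let $\Gg_L$ be the class of functionals $G:\bP\to\RR$ that are convex along the segments $(1-s)\bmu+s\bnu$ and satisfy $|G(\bmu)-G(\bnu)|\le L\bW_1(\bmu,\bnu)$. Their subdifferential is
\[
\partial G(\bmu)\coloneqq\{\bphi\in\Lip_L:\ G(\bnu)\ge G(\bmu)+\langle\bphi,\bnu-\bmu\rangle\ \text{ for all }\bnu\in\bP\}.
\]
Adding two such inequalities gives the monotonicity property
\begin{equation}\label{eq:monotone}
\langle\bphi-\bpsi,\bmu-\bnu\rangle\ge0\qquad\text{for }\bphi\in\partial G(\bmu),\ \bpsi\in\partial G(\bnu).
\end{equation}
The main example is the multi-marginal transport cost $E_0(\bmu)\coloneqq\min_{\gamma\in\Pi(\bmu)}\int c\,\d\gamma$, for $c:\prod_i\Xx_i\to\RR$ that is $L$-Lipschitz in each variable. By \emph{Kantorovich potentials} of $\bmu$ we mean any $\bphi\in\Lip_L$ with $\oplus\bphi\le c$ and $\langle\bphi,\bmu\rangle=E_0(\bmu)$. This includes all $c$-conjugate dual solutions.

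\begin{proposition}\label{prop:subdiff}
If $G\in\Gg_L$, then $\partial G(\bmu)\neq\emptyset$ for every $\bmu$. Moreover $E_0\in\Gg_L$ and, up to additive constants, $\partial E_0(\bmu)$ is the set of Kantorovich potentials of $\bmu$.
\end{proposition}
\begin{proof}
The distance $\bW_1$ is induced by the Kantorovich--Rubinstein norm. By inf-convolution with $L$ times this norm, $G$ extends to a convex $L$-Lipschitz function on families of signed measures of unit mass. The Hahn--Banach theorem provides a subgradient at $\bmu$, that is, linear forms $\ell_i$ of norm at most $L$ on measures of zero mass. Fix $o_i\in\Xx_i$. The $L$-Lipschitz function $\phi_i(x)=\ell_i(\delta_x-\delta_{o_i})$ represents $\ell_i$, by density of finitely supported measures.

The functional $E_0$ is convex because a mixture of plans is a plan for the mixed marginals, and it is Lipschitz by the gluing lemma. Kantorovich potentials are subgradients by weak duality. Conversely, normalize $\bphi\in\partial E_0(\bmu)$ by $\langle\bphi,\bmu\rangle=E_0(\bmu)$. Taking Dirac masses for $\bnu$ gives $\oplus\bphi\le c$.
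\end{proof}

\subsection{Notion of solution}
Let $\Xx$ be one of the domains and let $P_t$ be its Neumann heat semigroup. Given a bounded measurable vector field $b$, a weakly continuous curve $\rho:[0,\infty)\to\Pp(\Xx)$ is said to solve
\begin{equation}\label{eq:FP}
\partial_t\rho=\Delta\rho+\nabla\cdot(\rho b)
\end{equation}
with no-flux boundary conditions if, for all bounded measurable $f$ and all $t>0$,
\begin{equation}\label{eq:duhamel}
\int f\,\d\rho^t=\int P_tf\,\d\rho^0-\int_0^t\!\!\int b^s\cdot\nabla P_{t-s}f\,\d\rho^s\,\d s .
\end{equation}
This covers the usual weak solutions, which belong to $L^1_{\rm loc}((0,\infty);W^{1,1})$ and satisfy $\frac{\d}{\d t}\int f\rho=-\int(\nabla\rho+\rho b)\cdot\nabla f$ for $f\in\Cc^\infty(\RR^d)$. Indeed, their formulation extends to Lipschitz test functions, and one may then test with $P_{t-s}f$. Conversely, solutions of~\eqref{eq:duhamel} are weak solutions by Section~\ref{sec:linear}.

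\begin{definition}\label{def:solution}
An \emph{$L$-curve} is a pair $(\bmu^t,\bphi^t)_{t\ge0}$, with $\bphi^t\in\Lip_L$ measurable in $t$, such that each $\mu_i$ solves~\eqref{eq:FP} with $b=\nabla\phi_i$. A curve $\bmu$ is a \emph{flow of $G$} if there is an $L$-curve $(\bmu,\bphi)$ with $\bphi^t\in\partial G(\bmu^t)$ for a.e.\ $t$.
\end{definition}

\subsection{Main result: well-posedness and contraction}

\begin{theorem}\label{thm:main}
There are $C,\kappa>0$, depending only on $L$, $N$ and the domains, such that the following holds for every $G\in\Gg_L$.
\begin{enumerate}[label=(\roman*)]
\item For every $\bmu^0\in\bP$ there is a unique flow $\bmu^t=\Ss_t\bmu^0$ of $G$ starting from $\bmu^0$. The drift $\nabla\bphi^t$ is also unique for a.e.\ $t$.
\item For all $\bmu^0,\bnu^0\in\bP$ and $t\ge0$,
\[
\bW_2(\Ss_t\bmu^0,\Ss_t\bnu^0)\le Ce^{-\kappa t}\,\bW_2(\bmu^0,\bnu^0).
\]
The semigroup has a unique stationary point, which is the minimizer of $G(\bmu)+\sum_iH(\mu_i)$.
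\item If $\Ss'_t$ is the semigroup of another $G'\in\Gg_L$, then for all $\bmu^0\in\bP$,
\[
\sup_{t\ge0}\bW_2(\Ss_t\bmu^0,\Ss'_t\bmu^0)^2\le C\sup_{\bP}|G-G'|.
\]
\end{enumerate}
\end{theorem}

By Prop.~\ref{prop:subdiff}, this applies to $E_0$ with any number of marginals and contains Thm.~\ref{thm:two}. With $N=1$, it also applies to $W_1(\cdot,\nu)$ and to the barycenter functional $\sum_k\lambda_kW_2(\cdot,\nu_k)^2$, for compactly supported $\nu,\nu_k$ and $\lambda_k\geq0$. Let us comment on the assumptions.
\begin{itemize}
\item Uniqueness fails without diffusion. In the unit disc, take $c=|x-y|^2/2$ and $\mu_i^0=(\delta_{e_i}+\delta_{-e_i})/2$ for $i=1,2$. Both matchings are optimal, and each remains optimal when matched points move towards each other. This gives two solutions.
\item Uniqueness fails without convexity. On $[-1,1]$, take $G(\mu)=-|\int x\,\d\mu|$ and $\mu^0$ uniform. By~\eqref{eq:duhamel}, the solution of~\eqref{eq:FP} with $b=-1$ has positive mean for $t>0$, so it is driven by the first variation of $G$. The same is true of its mirror image.
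\item The proof of uniqueness uses only~\eqref{eq:monotone}. It thus applies to monotone couplings with values in $\Lip_L$ that do not derive from a functional.
\end{itemize}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:linear}--\ref{sec:distance} we work on a single domain $\Xx$, and \emph{solution} means a solution of~\eqref{eq:FP} with some drift $|b|\le L$. A convex combination of solutions is again a solution. We fix the exponents
\[
p\coloneqq8d,\qquad p_*\coloneqq\frac{2p}{p-2},
\]
for which the H\"older and Gagliardo--Nirenberg inequalities read
\begin{equation}\label{eq:GN}
\|vf\|_2\le\|v\|_p\|f\|_{p_*},\qquad \|f\|_{p_*}\le C\|f\|_2^{7/8}\|f\|_{H^1}^{1/8}.
\end{equation}

\subsection{Estimates for the linear equation}\label{sec:linear}
Define $Q_tF$, formally $P_t\nabla\cdot F$, by $\int f\,Q_tF=-\int F\cdot\nabla P_tf$. We use the following known properties of the Neumann Laplacian on a bounded convex domain, for $0<t\le4$.
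\begin{enumerate}[label=(P\arabic*)]
\item The kernel $k_t$ of $P_t$ satisfies $e^{-C/t}\le k_t\le Ct^{-d/2}$ and $|\nabla_xk_t|\le Ct^{-(d+1)/2}$.
\item One has $|\nabla P_tf|\le P_t|\nabla f|$ and $t|\nabla P_tf|^2\le P_t(f^2)$. If $f$ is bounded and positive, then
\[
t|\nabla\log P_tf|^2\le\log\frac{P_t(f^2)}{(P_tf)^2}.
\]
\item (Li--Yau) If $g=P_t\sigma$ with $\sigma\in\Pp(\Xx)$, then $|\nabla g|^2/g\le\Delta g+\frac d{2t}g$.
\item Let $2\le q<\infty$, $T\le4$ and $z^t=\int_0^t(Q_{t-s}F^s+P_{t-s}f^s)\,\d s$. Then, with norms in $L^q((0,T)\times\Xx)$,
\[
\|\nabla z\|\le C_q\big(\|F\|+\sqrt T\,\|f\|\big).
\]
\item The domain $\Dom(\Delta)$ in $L^2$ is contained in $H^2$, and $\|\nabla^2u\|_2\le\|\Delta u\|_2$ on it.
\end{enumerate}
The upper bounds in (P1) and the first two inequalities in (P2) are in~\cite[Sec.~3]{wangyan}. The third inequality in (P2) follows by Jensen's inequality from the reverse log-Sobolev inequality $t|\nabla P_tf|^2/P_tf\le P_t(f\log f)-P_tf\log P_tf$, itself a consequence of the first~\cite[Thm.~5.5.2]{bgl}. For (P3) and the Harnack inequality that gives the lower bound in (P1), see~\cite{liyau} for smooth convex domains and~\cite{gm} for $\mathsf{RCD}^*(0,d)$ spaces, which include all convex bodies. Property (P5) is in~\cite[Ch.~3]{grisvard}. For (P4), the Riesz transform $R=\nabla(-\Delta)^{-1/2}$ is bounded on $L^q$ for all $1<q<\infty$ by~\cite[Thm.~4.2]{wangyan}. Since $\nabla Q_t=R\,\Delta P_t\,R^*$, the term in $F$ is bounded by maximal $L^q$ regularity~\cite{lamberton}. The term in $f$ is bounded using $\|\nabla P_tf\|_q\le t^{-1/2}\|f\|_q$.

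Integrating (P3) gives $\int|\nabla_yk_t(x,y)|\,\d y\le Ct^{-1/2}$. Together with (P2), this shows that $Q_t$ has norm at most $Ct^{-1/2}$ on both $L^1$ and $L^\infty$. Equation~\eqref{eq:duhamel} is the Volterra equation
\[
\rho^t=P_t\rho^0+\int_0^tQ_{t-s}(\rho^sb^s)\,\d s .
\]
For given $b$ and $\rho^0$ it therefore has a unique solution, which has a density for $t>0$ and can be restarted at any time. If $\rho^0$ is bounded, this solution is locally bounded in time and coincides with the usual energy solution, which lies in $\Cc_tL^2\cap L^2_tH^1$ and preserves mass and nonnegativity. For general $\rho^0$, the solution starting from $P_h\rho^0$ converges to $\rho^t$ in $L^1$ as $h\to0$, for every $t>0$.

We first compare a solution with the heat flow.

\begin{lemma}\label{lem:renyi}
Let $\rho$ be a solution and $g^t=P_t\rho^0$. For $0<t\le4$ and every real $q$ with $|q|\ge1$,
\[
(\rho^t/g^t)^q\,g^t\le Ct^{-d/2}e^{Cq^2t}\qquad\text{a.e.},
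\]
where $C$ does not depend on $q$.
\end{lemma}
\begin{proof}
By approximation, we may assume that $\rho^0$ is bounded above and away from zero. Replacing $\rho$ by $(1-\delta)\rho+\delta g$ and letting $\delta\to0$ at the end, we may assume the same for $r=\rho/g$. Let $w=r^qg$. The chain rule for energy solutions gives, weakly and with no-flux conditions,
\[
\partial_tw-\Delta w=\nabla\cdot(qwb)-q(q-1)\,g\,r^{q-2}\big(|\nabla r|^2+r\,b\cdot\nabla r\big)\le\nabla\cdot(qwb)+q^2L^2w,
\]
because $0\le q(q-1)\le2q^2$. Hence $v^t=e^{-q^2L^2t}w^t$ has integral at most $1$ and satisfies $v^t\le P_hv^{t-h}+q\int_{t-h}^tQ_{t-s}(v^sb^s)\,\d s$ for $0<h\le t$. It follows that
\[
\|v^t\|_\infty\le Ch^{-d/2}+C|q|\sqrt h\sup_{s\in[t-h,t]}\|v^s\|_\infty .
\]
Take $h=h(t)=\min(t/2,\lambda q^{-2})$ and note that $h(s)\ge h(t)/2$ on $[t-h,t]$. The finite number $M=\sup_{t\le4}h(t)^{d/2}\|v^t\|_\infty$ then satisfies $M\le C+C\sqrt\lambda M$. For a small fixed $\lambda$ we get $M\le C$, so that $\|v^t\|_\infty\le Ct^{-d/2}(1+q^2t)^{d/2}$.
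\end{proof}

\begin{lemma}\label{lem:linear}
Every solution $\rho$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $C^{-1}P_{t-s}\rho^s\le\rho^t\le CP_{t-s}\rho^s$ for $0<t-s\le4$. In particular $e^{-C/t}\le\rho^t\le Ct^{-d/2}$ for $t\le4$, and $C^{-1}\le\rho^t\le C$ for $t\ge1/2$.
\item For $2\le q<\infty$, $\nabla\rho\in L^q_{\rm loc}((0,\infty);L^q)$, and $\int_t^{t+1}\|\nabla\rho^s\|_q^q\,\d s\le C_q$ for $t\ge1$.
\item $W_1(\rho^t,\rho^s)\le C|t-s|^{1/2}$ for $|t-s|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we may take $s=0$. Lem.~\ref{lem:renyi} with $q=\pm4/t$ and (P1) give $(\rho^t/g^t)^{\pm4/t}\le e^{C/t}$, which is the claim. For (ii), restart the equation at an earlier positive time and use (i), (P2) and (P4). For (iii), let $f$ be $1$-Lipschitz. Then $|\nabla P_tf|\le1$ and $|P_tf-f|\le\int_0^t|Q_s\nabla f|\,\d s\le C\sqrt t$, and we conclude by~\eqref{eq:duhamel}.
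\end{proof}

\subsection{A Hardy inequality along the flow}

The next estimate is what allows singular initial data, and it is the reason why our stability constants do not depend on them.

\begin{proposition}\label{prop:hardy}
For every solution $\rho$ there is a function $B\ge0$ with $\int_0^1B(t)\,\d t\le C$ such that, for a.e.\ $t\in(0,1)$ and all $f\in H^1$,
\begin{equation}\label{eq:hardy}
\|f\,\nabla\log\rho^t\|_{\rho^t}\le C\|\nabla f\|_{\rho^t}+B(t)\|f\|_{\rho^t}.
\end{equation}
\end{proposition}

\begin{proof}
Near a time $\theta\in(0,1]$, we compare $\rho$ with the heat flow started about $\theta^{3/2}$ earlier. This delay is long enough for (P3) to give an integrable constant, and short enough for the two flows to be close. Set
\[
s=\theta-\tfrac12\theta^{3/2},\qquad \ell=\lambda\theta,\qquad I=[\theta,\theta+2\ell^2],\qquad I'=[\theta+\ell^2,\theta+2\ell^2],
\]
where $\lambda\in(0,1/2]$ is fixed in Step~2. Until then, constants do not depend on $\lambda$. Note that $s\ge\theta/2$ and that $\frac12\theta^{3/2}\le t-s\le\theta^{3/2}$ for $t\in I$. Let
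\[
g^t=P_{t-s}\rho^s,\qquad r=\rho/g,\qquad a=\nabla\log g .
\]

\emph{Step 1.} We claim that
\begin{equation}\label{eq:step1}
|\log r|\le C\theta^{1/4}\quad\text{and}\quad|a|\le C/\theta\qquad\text{on }I\times\Xx .
\end{equation}
By Lem.~\ref{lem:linear}(i), $g\ge e^{-C/\theta}$. Lem.~\ref{lem:renyi}, applied from time $s$ with $q=\pm\theta^{-5/4}$, then gives $r^q\le e^{C/\theta}$, since $q^2(t-s)\le1/\theta$. This is the first bound.

For the second, let $\bar g^\tau=P_\tau\rho^0$. Writing $\bar g^\tau=P_{\tau/2}\bar g^{\tau/2}$, we get $|\nabla\log\bar g^\tau|\le C/\tau$ from (P1) and (P2). For $t\in I$ and $\tau\in[s,t]$ it follows that
\[
\frac{\d}{\d\tau}P_{t-\tau}\big[(\bar g^\tau)^2\big]=-2P_{t-\tau}\big[|\nabla\bar g^\tau|^2\big]\ge-\frac C{\theta^2}P_{t-\tau}\big[(\bar g^\tau)^2\big].
\]
Thus $P_{t-s}[(\bar g^s)^2]\le e^{C(t-s)/\theta^2}(P_{t-s}\bar g^s)^2$. Since $C^{-1}\bar g^s\le\rho^s\le C\bar g^s$, the same inequality holds for $\rho^s$ up to a constant factor. Now (P2) yields $(t-s)|a|^2\le C+C(t-s)/\theta^2$, which proves~\eqref{eq:step1}.

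\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\frac1{|I'|}\int_{I'}\|\nabla r^t\|_p^p\,\d t\le C\theta^{-3p/4}.
\end{equation}
For smooth $f$, test the equation of $\rho$ with $f/g$ and that of $g$ with $rf/g$. Subtracting gives
\[
\frac{\d}{\d t}\int rf=-\int(\nabla r+rb)\cdot\nabla f+\int(2a\cdot\nabla r+r\,a\cdot b)f .
\]
Let $\chi(t)=\min(1,(t-\theta)/\ell^2)$. The function $z=\chi\,(r-1)$ vanishes at time $\theta$ and solves, with no-flux conditions,
\[
\partial_tz-\Delta z=\nabla\cdot(\chi rb)+2a\cdot\nabla z+\chi r\,a\cdot b+\chi'\,(r-1).
\]
By Lem.~\ref{lem:linear}(ii), $\nabla z\in L^p(I\times\Xx)$. In this norm, (P4) and~\eqref{eq:step1} give
\[
\|\nabla z\|\le C\frac\ell\theta\|\nabla z\|+C|I|^{1/p}\Big(1+\frac\ell\theta+\frac{\theta^{1/4}}\ell\Big).
\]
We fix $\lambda=\ell/\theta$ small enough to absorb the first term. As $\nabla z=\nabla r$ on $I'$, \eqref{eq:step2} follows.

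\emph{Step 3.} Let $t\in I'$ with $\nabla r^t\in L^p$. By density it suffices to consider smooth $f$. Multiplying (P3) by $f^2$ and integrating by parts,
\[
\|fa\|_g^2\le2\|fa\|_g\|\nabla f\|_g+\frac d{2(t-s)}\|f\|_g^2 .
\]
Hence $\|fa\|_g\le2\|\nabla f\|_g+C\theta^{-3/4}\|f\|_g$. The function $F=f\sqrt g$ therefore satisfies
\[
\|F\|_2=\|f\|_g,\qquad\|F\|_{H^1}\le2\|\nabla f\|_g+C\theta^{-3/4}\|f\|_g .
\]
By~\eqref{eq:GN} and Young's inequality,
\[
\|f\nabla r\|_g=\|F\nabla r\|_2\le\|F\|_{H^1}+C\|\nabla r\|_p^{8/7}\|F\|_2 .
\]
Since $\nabla\log\rho=a+\nabla r/r$ and $C^{-1}\le r\le C$, we obtain~\eqref{eq:hardy} on $I'$ with
\[
B(t)=C\big(\theta^{-3/4}+\|\nabla r^t\|_p^{8/7}\big).
\]
By~\eqref{eq:step2} and Jensen's inequality, $\int_{I'}B\le C|I'|\theta^{-6/7}\le C\int_{I'}t^{-6/7}\,\d t$. Finally, the endpoints of $I'$ are increasing continuous functions of $\theta$ that coincide only at $\theta=0$. So $(0,1]$ is the union of a sequence of adjacent intervals of this form, and we conclude by summing over them.
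\end{proof}

\subsection{Differentiability of a weighted $H^{-1}$ distance}\label{sec:distance}
Call a probability density \emph{nondegenerate} if it is bounded above and away from zero. For two such densities $\mu,\nu$, write $m=\mu-\nu$ and $\rho=(\mu+\nu)/2$, and define
\begin{equation}\label{eq:defD}
D(\mu,\nu)\coloneqq\max_{u\in H^1}\Big\{\int um-\frac12\|\nabla u\|_\rho^2\Big\}.
\end{equation}
From now on $u$ denotes the maximizer with zero mean. It is characterized by
\begin{equation}\label{eq:u}
\int\rho\,\nabla u\cdot\nabla f=\int mf\qquad\text{for all }f\in H^1,
\end{equation}
and $D=\frac12\|\nabla u\|_\rho^2$. By the energy estimate for~\eqref{eq:u}, $u\in H^1$ and $D$ are continuous under $L^2$ convergence of $(\mu,\nu)$ with uniform upper and lower bounds. The segment $(1-s)\nu+s\mu$ solves the continuity equation with flux $\rho\nabla u$ and is bounded below by $2\min(s,1-s)\rho$. Its Wasserstein length is thus at most $2\|\nabla u\|_\rho$, so that
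\begin{equation}\label{eq:WD}
W_2(\mu,\nu)^2\le8D(\mu,\nu).
\end{equation}

\begin{lemma}\label{lem:elliptic}
If $\rho\in W^{1,p}$, then $u\in\Dom(\Delta)$, $m=-\rho\Delta u-\nabla\rho\cdot\nabla u$, and
\begin{equation}\label{eq:H2}
\|\nabla u\|_{H^1}\le C'\big(\|m\|_2+(1+\|\nabla\rho\|_p)^{8/7}\|\nabla u\|_2\big),
\end{equation}
where $C'$ depends only on $\Xx$ and $\inf\rho$. Moreover,
\begin{equation}\label{eq:bochner}
\int m\,\Delta u+\int\nabla\rho\cdot\nabla^2u\,\nabla u\le-\|\nabla^2u\|_\rho^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (P5) and~\eqref{eq:GN}, the operator $v\mapsto-\Delta v-\nabla\log\rho\cdot\nabla v$ from $\Dom(\Delta)$ to $L^2$ is a compact perturbation of $-\Delta$, so it has Fredholm index zero. Its kernel consists of the constants. Its range is contained in $\{f:\int f\rho=0\}$, hence equal to this space, and so contains $m/\rho$. This proves the first two claims. Estimate~\eqref{eq:H2} follows from (P5), \eqref{eq:GN} and Young's inequality.

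For~\eqref{eq:bochner}, we show that all $v\in\Dom(\Delta)$ and all nonnegative $\rho\in W^{1,p}$ satisfy
\begin{equation}\label{eq:reilly}
\int\rho|\nabla^2v|^2\le\int(\rho\Delta v+\nabla\rho\cdot\nabla v)\Delta v-\int\nabla\rho\cdot\nabla^2v\,\nabla v .
\end{equation}
If the domain and the functions are smooth, integrate $|\nabla^2v|^2=\frac12\Delta|\nabla v|^2-\nabla v\cdot\nabla\Delta v$ against $\rho$. The boundary term has the right sign, since $\partial_n|\nabla v|^2\le0$ by convexity and the Neumann condition.

In general, both sides of~\eqref{eq:reilly} are continuous on $W^{1,p}\times H^2$. We may thus assume that $\rho$ is smooth and nonnegative on $\RR^d$, and that $f=v-\Delta v$ is smooth and supported in the interior of $\Xx$. Take smooth convex domains $\Omega_n\downarrow\Xx$ and solve the Neumann problem $v_n-\Delta v_n=f$ in $\Omega_n$. The norms $\|v_n\|_{H^2(\Omega_n)}$ are bounded, and passing to the limit in the weak formulation gives $v_n\rightharpoonup v$ in $H^2(\Xx)$. Also $\|v_n\|^2_{H^1(\Omega_n)}=\int fv_n\to\|v\|^2_{H^1(\Xx)}$. Hence $v_n\to v$ in $H^1(\Xx)$ and $\|v_n\|_{H^1(\Omega_n\setminus\Xx)}\to0$. Since $\Delta v_n=v_n-f$, the right-hand side of~\eqref{eq:reilly} on $\Omega_n$ converges, while the left-hand side is lower semicontinuous.
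\end{proof}

\begin{lemma}\label{lem:derivative}
Let $\mu,\nu$ be solutions with drifts $b,b'$, and let $J=\nabla\mu+\mu b$ and $J'=\nabla\nu+\nu b'$. Then $D(t)=D(\mu^t,\nu^t)$ is locally absolutely continuous on $(0,\infty)$, with
\begin{equation}\label{eq:derivative}
\dot D=-\int(J-J')\cdot\nabla u+\frac12\int(J+J')\cdot\nabla^2u\,\nabla u .
\end{equation}
If $\mu^0,\nu^0$ are nondegenerate, then $D$ is continuous at $0$. If $\mu^0=\nu^0$ is any probability measure, then $D(t)\le Ct^2$ for $t\le1$.
\end{lemma}
\begin{proof}
On a compact subinterval of $(0,\infty)$, the densities are uniformly nondegenerate and $J,J'\in L^p_{t,x}$, by Lem.~\ref{lem:linear}. Mollify $\mu,\nu,J,J'$ in time at scale $h$, and let $u_h$ and $D_h$ correspond to $(\mu_h,\nu_h)$. The mollified densities are $\Cc^1$ in time with values in $L^\infty$, so the envelope theorem applied to~\eqref{eq:defD} gives
\[
\dot D_h=\int u_h\,\partial_tm_h-\frac12\int|\nabla u_h|^2\,\partial_t\rho_h .
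\]
We have $\int f\partial_t\mu_h=-\int J_h\cdot\nabla f$ for all $f\in W^{1,p/(p-1)}$, and likewise for $\nu_h$. By Lem.~\ref{lem:elliptic} and~\eqref{eq:GN}, this space contains $u_h$ and $|\nabla u_h|^2$. Thus~\eqref{eq:derivative} holds for the mollified quantities.

For a.e.\ $t$, the fields $J_h,J_h',\nabla\rho_h$ converge in $L^p$ as $h\to0$. By~\eqref{eq:H2}, $u_h\rightharpoonup u$ in $H^2$ and $\nabla u_h\to\nabla u$ in $L^{p_*}$, so the right-hand side converges for a.e.\ $t$. By~\eqref{eq:H2} again, it is bounded by a multiple of $(1+\|J_h\|_p+\|J'_h\|_p)^{23/7}$, which is uniformly integrable in time because $p>23/7$. Since $D_h\to D$ pointwise, this proves~\eqref{eq:derivative}.

For nondegenerate initial data, the solutions are continuous in $L^2$ and uniformly nondegenerate up to $t=0$ by Lem.~\ref{lem:linear}(i), so $D$ is continuous at $0$. If $\mu^0=\nu^0$, then \eqref{eq:duhamel}, (P2) and Lem.~\ref{lem:linear}(i) give, for smooth $f$,
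\[
\int fm^t\le2L\int_0^t\!\!\int|\nabla P_{t-s}f|\,\rho^s\,\d s\le2L\int_0^t\!\!\int|\nabla f|\,P_{t-s}\rho^s\,\d s\le Ct\|\nabla f\|_{\rho^t}.
\]
By~\eqref{eq:defD}, $D(t)\le Ct^2$.
\end{proof}

\subsection{The stability estimate}
We return to $N$ species and set $\bD(\bmu,\bnu)=\sum_iD(\mu_i,\nu_i)$. The \emph{dissipation} of an $L$-curve $(\bmu,\bphi)$ is the number
\[
\sum_i\int_1^\infty\!\!\int\frac{|J_i|^2}{\mu_i}\,\d x\,\d t,\qquad J_i=\nabla\mu_i+\mu_i\nabla\phi_i .
\]
The following proposition compares two arbitrary $L$-curves in terms of their failure to satisfy~\eqref{eq:monotone}.

\begin{proposition}\label{prop:stability}
Let $(\bmu,\bphi)$ and $(\bnu,\bpsi)$ be $L$-curves, and set
\[
\bD(t)=\bD(\bmu^t,\bnu^t),\qquad\eta(t)=\max\big(0,\langle\bphi^t-\bpsi^t,\bnu^t-\bmu^t\rangle\big).
\]
Assume that all initial densities are nondegenerate, or else that $\bmu^0=\bnu^0$, in which case we set $\bD(0)=0$. Then
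\begin{equation}\label{eq:short}
\bD(t)\le C\Big(\bD(0)+\int_0^t\eta(s)\,\d s\Big)\qquad\text{for }t\le1 .
\end{equation}
If moreover both curves have dissipation at most $K$, then
\begin{equation}\label{eq:long}
\bD(t)\le Ce^{CK}\Big(e^{-2\kappa t}\bD(0)+\int_0^te^{-2\kappa(t-s)}\eta(s)\,\d s\Big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $i$ while working on one species.

\emph{Step 1: $t\le1$.} We split~\eqref{eq:derivative} into diffusion and drift terms. The diffusion terms are
\[
-\int\nabla m\cdot\nabla u+\int\nabla\rho\cdot\nabla^2u\,\nabla u\le-\|\nabla^2u\|_\rho^2,
\]
by~\eqref{eq:bochner}. For the drift terms we use the identity
\begin{equation}\label{eq:split}
\mu\nabla\phi-\nu\nabla\psi=\rho\nabla(\phi-\psi)+\tfrac12m\nabla(\phi+\psi)
\end{equation}
and~\eqref{eq:u} with $f=\phi-\psi$. This gives
\[
\dot D\le-\int(\phi-\psi)m-\|\nabla^2u\|_\rho^2+L\big(\|m/\rho\|_\rho+\|\nabla^2u\|_\rho\big)\|\nabla u\|_\rho .
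\]
Now $m/\rho=-\Delta u-\nabla\log\rho\cdot\nabla u$, and $\rho$ is a solution. Prop.~\ref{prop:hardy} with $f=|\nabla u|$ yields
\[
\|m/\rho\|_\rho\le C\|\nabla^2u\|_\rho+B(t)\|\nabla u\|_\rho .
\]
We absorb $\nabla^2u$ by Young's inequality and sum over the species:
\[
\dot\bD\le\eta+C\Big(1+\sum_iB_i(t)\Big)\bD .
\]
Since $\int_0^1B_i\le C$, and $\bD(t)\to\bD(0)$ as $t\to0$ by Lem.~\ref{lem:derivative}, Gr\"onwall's lemma gives~\eqref{eq:short}.

\emph{Step 2: $t\ge1$.} All densities now lie between $C^{-1}$ and $C$. Let $j(t)=\sum_i(\|J_i\|_p+\|J_i'\|_p)$, where $J'_i$ is the flux of $\nu_i$. Write $J=\mu\nabla\Phi$ and $J'=\nu\nabla\Psi$ with $\Phi=\log\mu+\phi$ and $\Psi=\log\nu+\psi$. Using~\eqref{eq:split} for $\Phi,\Psi$ in~\eqref{eq:derivative}, we find
\[
\dot D\le-\int(\phi-\psi)m-\int m\log\frac\mu\nu+Cj\big(\|m\|_2+\|\nabla^2u\|_2\big)\|\nabla u\|_{p_*}.
\]
Since $\|\nabla\rho\|_p\le C(1+j)$, \eqref{eq:GN} and~\eqref{eq:H2} bound the last term by
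\[
Cj\big(\|m\|_2+(1+j)^{8/7}\|\nabla u\|_2\big)^{9/8}\|\nabla u\|_2^{7/8}\le\delta\|m\|_2^2+C_\delta\big(j+j^{16/7}\big)D
\]
for any $\delta>0$. Moreover $\int m\log(\mu/\nu)\ge C^{-1}\|m\|_2^2$, and $D\le C\|m\|_2^2$ by the Poincar\'e inequality. Choosing $\delta$ small and summing, we get for some $\kappa>0$
\begin{equation}\label{eq:longdiff}
\dot\bD\le\eta-4\kappa\bD+\beta\bD,\qquad\beta\coloneqq C\big(j+j^{16/7}\big).
\end{equation}
By Young's inequality, $\beta\le\kappa+Cj^p$. We integrate the pointwise bound $|J|^p\le\delta|J|^{2p}+C_\delta|J|^2$, using Lem.~\ref{lem:linear}(ii) with $q=2p$ for the first term and the dissipation for the second. For $1\le s\le t$ this gives
\[
\int_s^tj^p\le C\delta\,(t-s+1)+C_\delta K .
\]
With $\delta$ small enough, $\int_s^t\beta\le2\kappa(t-s)+C(1+K)$. Gr\"onwall's lemma applied to~\eqref{eq:longdiff}, together with~\eqref{eq:short}, proves~\eqref{eq:long}.
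\end{proof}

The bound on the dissipation comes from an energy identity. We state it in a form that also covers the entropic cost.

\begin{lemma}\label{lem:energy}
Let $(\bmu,\bphi)$ be an $L$-curve and let $G$ be $L$-Lipschitz for $\bW_1$. Assume that, for a.e.\ $t$,
\begin{equation}\label{eq:onesided}
G(\bmu^s)\ge G(\bmu^t)+\langle\bphi^t,\bmu^s-\bmu^t\rangle-o(|s-t|)\qquad\text{as }s\to t .
\end{equation}
Then $F(t)=G(\bmu^t)+\sum_iH(\mu_i^t)$ is locally absolutely continuous on $(0,\infty)$, with $\dot F=-\sum_i\int|J_i|^2/\mu_i$. The dissipation is at most $C$.
\end{lemma}
\begin{proof}
For Lipschitz $f$ and positive times, $\int f(\mu_i^s-\mu_i^t)=-\int_t^s\int J_i\cdot\nabla f$. So $\bmu$ is locally absolutely continuous for $\bW_1$, and $G(\bmu^t)$ is locally absolutely continuous. Let $t$ be a point of differentiability of $G(\bmu^t)$ which is a Lebesgue point of each $J_i$ in $L^1$ and at which~\eqref{eq:onesided} holds. Letting $s\downarrow t$ and $s\uparrow t$ in~\eqref{eq:onesided} gives $\frac{\d}{\d t}G(\bmu^t)=-\sum_i\int J_i\cdot\nabla\phi_i$. Since $\mu_i$ is a nondegenerate energy solution, $\frac{\d}{\d t}H(\mu_i)=-\int J_i\cdot\nabla\log\mu_i$. Adding these proves the identity. Finally, $F(1)-\inf F\le C$, because $G$ has oscillation at most $C$, $\mu_i^1\le C$ and $H\ge-C$.
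\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

\begin{proof}
\emph{Uniqueness.} For two flows of $G$ with the same initial datum, $\eta=0$ by~\eqref{eq:monotone}. By~\eqref{eq:short} they coincide on $[0,1]$, and then for all times by iteration. Subtracting their equations shows that, for a.e.\ $t$, $\int\mu_i\nabla(\phi_i-\psi_i)\cdot\nabla f=0$ for all $f\in H^1$. Taking $f=\phi_i-\psi_i$ shows that the drifts agree.

\emph{Existence.} Given $h>0$, build an $L$-curve $(\bmu_h,\bphi_h)$ from $\bmu^0$ by using, on each interval $[kh,(k+1)h)$, a fixed element of $\partial G(\bmu_h^{kh})$ whose components have zero mean. By Lem.~\ref{lem:linear}(iii),
\begin{equation}\label{eq:approx}
G(\bnu)\ge G(\bmu_h^t)+\langle\bphi_h^t,\bnu-\bmu_h^t\rangle-C\sqrt h\qquad\text{for all }\bnu\in\bP,\ t\geq0 .
\end{equation}
By Lem.~\ref{lem:linear} and the Arzel\`a--Ascoli and Aubin--Lions theorems, a subsequence of $\bmu_h$ converges to some $\bmu$, locally uniformly for $\bW_1$ and strongly in $L^2_{\rm loc}((0,\infty);L^2)$. We may also assume that $\bphi_h$ and $\nabla\bphi_h$ converge weakly-$*$ in $L^\infty$ to $\bphi$ and $\nabla\bphi$. Passing to the limit in~\eqref{eq:duhamel} shows that $(\bmu,\bphi)$ is an $L$-curve. For $\bnu$ with bounded densities, we integrate~\eqref{eq:approx} over any compact subinterval of $(0,\infty)$ and pass to the limit. Using a countable dense set of such $\bnu$, we get $\bphi^t\in\partial G(\bmu^t)$ for a.e.\ $t$. This proves (i), and $(\Ss_t)$ is a semigroup by uniqueness.

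\emph{Contraction.} By Lem.~\ref{lem:energy}, flows have dissipation at most $C$. So \eqref{eq:long} and~\eqref{eq:WD} give
\begin{equation}\label{eq:local}
\bW_2(\Ss_t\bsig,\Ss_t\bsig')\le Ce^{-\kappa t}\bD(\bsig,\bsig')^{1/2}
\end{equation}
for all nondegenerate $\bsig,\bsig'$, with $C$ independent of their upper and lower bounds.

Let $(\omega_i^\tau)_{\tau\in[0,1]}$ be a Wasserstein geodesic from $\mu_i^0$ to $\nu_i^0$. Fix $h\in(0,1)$ and set $\sigma_i^\tau=P_h\omega_i^\tau$. By (P1), these densities are positive and jointly continuous in $(\tau,x)$. For $n$ large, we thus have $\sigma_i^\tau\le\sigma_i^{k/n}+\sigma_i^{(k+1)/n}$ whenever $\tau\in[k/n,(k+1)/n]$. Let $\rho$ be the average of these two endpoint densities. For smooth $f$, the bound $|\nabla P_hf|^2\le P_h|\nabla f|^2$ gives
\[
\Big|\int f\big(\sigma_i^{(k+1)/n}-\sigma_i^{k/n}\big)\Big|\le W_2(\mu_i^0,\nu_i^0)\int_{k/n}^{(k+1)/n}\|\nabla f\|_{\sigma_i^\tau}\,\d\tau\le\frac{\sqrt2}nW_2(\mu_i^0,\nu_i^0)\|\nabla f\|_\rho .
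\]
Hence $\bD(\bsig^{k/n},\bsig^{(k+1)/n})\le\bW_2(\bmu^0,\bnu^0)^2/n^2$. Summing~\eqref{eq:local} over $k$,
\[
\bW_2(\Ss_tP_h\bmu^0,\Ss_tP_h\bnu^0)\le Ce^{-\kappa t}\bW_2(\bmu^0,\bnu^0).
\]
The last claim of Lem.~\ref{lem:derivative} gives $\bD(P_h\bmu^0,\Ss_h\bmu^0)\le Ch^2$. By~\eqref{eq:local}, $\bW_2(\Ss_tP_h\bmu^0,\Ss_{t+h}\bmu^0)\le Ch$, and likewise for $\bnu^0$. Letting $h\to0$ proves the estimate in (ii).

For large $T$, $\Ss_T$ is a strict contraction. Its unique fixed point $\bmu^*$ is stationary because the $\Ss_t$ commute. By Lem.~\ref{lem:energy} its fluxes vanish, so there is $\bphi\in\partial G(\bmu^*)$ such that each $\log\mu_i^*+\phi_i$ is constant. The subgradient inequality then reads
\[
G(\bnu)+\sum_iH(\nu_i)\ge G(\bmu^*)+\sum_iH(\mu_i^*)+\sum_iH(\nu_i|\mu_i^*),
\]
so $\bmu^*$ is the unique minimizer.

\emph{Dependence on $G$.} If $\bphi\in\partial G(\bmu)$ and $\bpsi\in\partial G'(\bnu)$, then
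\[
\langle\bphi-\bpsi,\bnu-\bmu\rangle\le G(\bnu)-G(\bmu)+G'(\bmu)-G'(\bnu)\le2\sup|G-G'| .
\]
Claim (iii) follows from~\eqref{eq:long} and~\eqref{eq:WD}.
\end{proof}

\section{Entropic and particle approximations of the optimal transport flow}\label{sec:applications}

In this section $N\ge2$, the cost $c$ is $L$-Lipschitz in each variable, and $\Ss_t$ is the semigroup of $E_0$.

\subsection{Vanishing regularization, uniformly in time}
For $\eps>0$, let $E_\eps(\bmu)=\min_{\gamma\in\Pi(\bmu)}\int c\,\d\gamma+\eps H(\gamma|\otimes_i\mu_i)$. We recall from~\cite[Sec.~2]{ccl} and the references therein the dual formula
\begin{equation}\label{eq:dual}
E_\eps(\bmu)=\max_{\bphi}\ \langle\bphi,\bmu\rangle+\eps\Big(1-\int e^{(\oplus\bphi-c)/\eps}\,\d\otimes_i\mu_i\Big).
\end{equation}
The maximum is attained at the Schr\"odinger potentials, which satisfy
\begin{equation}\label{eq:schrodinger}
\int e^{(\oplus\bphi-c)/\eps}\,\d\otimes_{j\ne i}\mu_j=1\qquad\text{for every $i$ and every }x_i\in\Xx_i .
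\end{equation}
This identity shows that they belong to $\Lip_L$. Also, $E_\eps$ is $L$-Lipschitz for $\bW_1$, by gluing and the data processing inequality~\cite{en}. An \emph{entropic flow} is an $L$-curve whose potentials are, for a.e.\ $t$, the Schr\"odinger potentials of its marginals. For $c\in\Cc^2$, it is the Wasserstein gradient flow of $E_\eps+\sum_iH$ constructed in~\cite{ccl}. The functional $E_\eps$ is in general not jointly convex, so Thm.~\ref{thm:main}(iii) does not apply to it, and we use Prop.~\ref{prop:stability} directly.

\begin{theorem}\label{thm:eps}
Let $0<\eps\le1/2$ and let $\bmu_\eps$ be an entropic flow starting from any $\bmu^0\in\bP$. For all $\bnu^0\in\bP$ and $t\ge0$,
\[
\bW_2(\bmu_\eps^t,\Ss_t\bnu^0)\le Ce^{-\kappa t}\bW_2(\bmu^0,\bnu^0)+C\sqrt{\eps\log(1/\eps)} ,
\]
where $C$ and $\kappa$ depend only on $L$, $N$ and the domains.
\end{theorem}
\begin{proof}
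By Thm.~\ref{thm:main}(ii) we may assume $\bnu^0=\bmu^0$. Denote the entropic flow by $(\bmu,\bphi)$ and the flow of $E_0$ by $(\bnu,\bpsi)$.

\emph{Step 1: dissipation.} Use $\bphi^t$ as a competitor in~\eqref{eq:dual} for $\bmu^s$, and expand the product $\otimes_i(\mu_i^t+(\mu_i^s-\mu_i^t))$. By~\eqref{eq:schrodinger}, the term with no difference equals $1$ and the terms with one difference vanish. As the integrand is bounded and Lipschitz, we get
\[
E_\eps(\bmu^s)\ge E_\eps(\bmu^t)+\langle\bphi^t,\bmu^s-\bmu^t\rangle-C_\eps\,\bW_1(\bmu^s,\bmu^t)\sum_i\|\mu_i^s-\mu_i^t\|_1 .
\]
For positive times, the curve is locally absolutely continuous for $\bW_1$ and continuous in $L^1$. So the last term is $o(|s-t|)$ for a.e.\ $t$. By Lem.~\ref{lem:energy}, the dissipation is at most $C$, independently of $\eps$.

\emph{Step 2: monotonicity defect.} Let $M(t)=\max(\oplus\bphi^t-c)$. Then $\langle\bphi^t,\bnu^t\rangle\le E_0(\bnu^t)+M(t)$, while $\langle\bphi^t,\bmu^t\rangle=E_\eps(\bmu^t)\ge E_0(\bmu^t)$. Since $\bpsi^t\in\partial E_0(\bnu^t)$, it follows that
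\[
\langle\bphi^t-\bpsi^t,\bnu^t-\bmu^t\rangle\le M(t).
\]
Let $x$ attain the maximum. We have $\oplus\bphi^t-c\ge M(t)-2NL\eps$ on $\prod_i(B(x_i,\eps)\cap\Xx_i)$. By convexity of $\Xx_i$ and Lem.~\ref{lem:linear}(i), each factor has $\mu_i^t$-mass at least $C^{-1}\eps^de^{-C/\min(t,1)}$. Since $e^{(\oplus\bphi^t-c)/\eps}$ has integral $1$, we deduce
\[
M(t)\le C\eps\log(1/\eps)+C\eps/\min(t,1).
\]
Also $\eta\le2L\bW_1(\bmu^t,\bnu^t)\le C$. As $\int_0^1\min(1,\eps/t)\,\d t=\eps+\eps\log(1/\eps)$, we obtain
\[
\int_0^1\eta\le C\eps\log(1/\eps),\qquad\eta(t)\le C\eps\log(1/\eps)\quad\text{for a.e. }t\ge1 .
\]
The result follows from~\eqref{eq:long} and~\eqref{eq:WD}.
\end{proof}

\subsection{Brownian particles driven by their optimal matching}
Assume now that $c\in\Cc^2$; constants may also depend on $\|c\|_{\Cc^2}$. Consider configurations $x=(x_{i,k})$ with $n$ points in each $\Xx_i$. Choose, as a Borel function of $x$, a probability $\gamma_x$ on $\{1,\dots,n\}^N$ with uniform marginals that minimizes the average of $c(x_{1,k_1},\dots,x_{N,k_N})$. Let $\xi_{i,k}(x)$ be the conditional expectation under $\gamma_x$ of $\nabla_ic(x_{1,k_1},\dots,x_{N,k_N})$ given $k_i=k$. When $N=2$ one can take for $\gamma_x$ an optimal matching, and then $\xi_{i,k}$ is the gradient of the cost between a particle and its partner. The particle system is
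\begin{equation}\label{eq:particles}
\d X_{i,k}^t=-\xi_{i,k}(X^t)\,\d t+\sqrt2\,\d B_{i,k}^t,\qquad\text{with normal reflection on }\partial\Xx_i ,
\end{equation}
where the $B_{i,k}$ are independent Brownian motions. Without drift, this equation has a unique strong solution, with transition semigroup $P_t$~\cite[Sec.~3]{wangyan}. As $|\xi_{i,k}|\le L$, Girsanov's theorem gives a weak solution of~\eqref{eq:particles}, unique in law. Let $\hat\mu_i^t=\frac1n\sum_k\delta_{X_{i,k}^t}$.

\begin{theorem}\label{thm:particles}
Let $c\in\Cc^2$. For every $n\geq1$, every initial configuration and every choice of $\gamma_x$,
\[
\sup_{t\ge0}\E\,\bW_2(\hat\bmu^t,\Ss_t\hat\bmu^0)^2\le Cn^{-\alpha},\qquad\alpha=\frac1{d(4d+6)} ,
\]
where $C$ depends only on $\|c\|_{\Cc^2}$, $N$ and the domains.
\end{theorem}

We do not claim that $\alpha$ is optimal. The drift may be discontinuous, and the following lemma replaces a modulus of continuity. We call $\phi$ $M$-semi-concave if $U=\frac M2|\cdot|^2-\phi$ is convex, and we call $\xi$ a supergradient of $\phi$ at $x$ if $Mx-\xi\in\partial U(x)$.

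\begin{lemma}\label{lem:osc}
Let $\phi$ be $L$-Lipschitz and $M$-semi-concave on $\Xx$, and let $0<\delta\le1$. There is $\omega:\Xx\to[0,1]$ with $\int\omega\le C\delta$ and the following property, where $C$ may depend on $M$. If $V=\nabla P_\theta f$ with $|f|\le1$ and $\delta^2\le\theta\le2$, then
\[
|V(x)\cdot\xi-V(y)\cdot\nabla\phi(y)|\le C\theta^{-1/2}\big(\omega(y)+|x-y|/\delta\big)
\]
for every interior point $x$, every supergradient $\xi$ at $x$, and a.e.\ $y$.
\end{lemma}
\begin{proof}
Let $A$ be the convex set of points of $\Xx$ at distance more than $2\delta$ from the boundary. Set $\omega=1$ outside $A$ and, on $A$,
\[
\omega(y)=\min\Big(1,\ \frac1\delta\sum_{l=1}^d\big[U(y+\delta e_l)+U(y-\delta e_l)-2U(y)\big]\Big).
\]
Each bracket equals $w(y+\delta e_l)-w(y)$ with $w=U-U(\cdot-\delta e_l)$, and $|w|\le C\delta$. The symmetric difference of $A$ and $A+\delta e_l$ has volume at most $C\delta$, so the bracket has integral at most $C\delta^2$ over $A$. Since $|\Xx\setminus A|\le C\delta$, we get $\int\omega\le C\delta$.

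As $|V|\le\theta^{-1/2}$, it remains to treat the case $\omega(y)<1$ and $|x-y|\le\delta$. For $e=\pm e_l$, convexity gives
\[
\delta\,(Mx-\xi)\cdot e\le U(y+\delta e)-U(y)+C|x-y|,\qquad\delta\,\nabla U(y)\cdot e\ge U(y)-U(y-\delta e).
\]
Hence $|\xi-\nabla\phi(y)|\le C(\omega(y)+|x-y|/\delta)$. Finally, $\nabla P_\tau f$ solves the heat equation and is bounded by $C\theta^{-1/2}$ on $[\theta/2,\theta]\times B(y,2\delta)$. The interior gradient estimate gives $|V(x)-V(y)|\le C\theta^{-1/2}|x-y|/\delta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:particles}]
By successive $c$-transforms, every configuration has Kantorovich potentials that are $M$-semi-concave, with $M\leq C$. After normalization, these form a set-valued map with compact graph, so we may select them in a Borel way. Let $\bphi^t$ be the potentials selected for $X^t$. We have $\oplus\bphi^t\le c$, with equality on the support of the optimal plan. Therefore $\nabla_ic(x)$ is a supergradient of $\phi_i^t$ at $x_i$ for every $x$ in this support, and $\xi_{i,k}(X^t)$ is a supergradient at $X^t_{i,k}$.

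Let $(\bsig,\bphi)$ be the random $L$-curve with these potentials and with $\bsig^0=\hat\bmu^0$. Set $\delta=n^{-1/(4d+6)}$ and $h=\delta^4$.

\emph{Step 1: $\E\,\bW_1(\hat\bmu^t,\bsig^t)\le C\delta^{1/d}$ for $t\le1$.} We fix a species and omit its index. For each $z\in\Xx$,
\[
\d_s\,k_{t-s+h}(X_k^s,z)=\nabla_xk_{t-s+h}(X_k^s,z)\cdot\big(\sqrt2\,\d B_k^s-\xi_k\,\d s\big).
\]
Indeed, without drift the process on the left is a martingale in the Brownian filtration, hence a stochastic integral. It\^o's formula identifies its integrand in the interior of $\Xx$, where the particle is for a.e.\ time, and Girsanov's theorem adds the drift. Averaging over $k$ and subtracting~\eqref{eq:duhamel} for $\sigma$, we get, almost surely and for all $|f|\le1$,
\begin{equation}\label{eq:mild}
\int f\,P_h(\hat\mu^t-\sigma^t)=\int fZ^t-\int_0^t\Big(\frac1n\sum_kV^s(X_k^s)\cdot\xi_k-\int V^s\cdot\nabla\phi^s\,\d\sigma^s\Big)\d s .
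\end{equation}
Here $V^s=\nabla P_{t-s+h}f$ and $Z^t(z)=\frac{\sqrt2}n\sum_k\int_0^t\nabla_xk_{t-s+h}(X_k^s,z)\cdot\d B_k^s$. By (P1) and It\^o's isometry,
\[
\E\|Z^t\|_1\le Cn^{-1/2}h^{-(d+1)/2}=C\delta .
\]
Let $Y(t)=\|P_h(\hat\mu^t-\sigma^t)\|_1$. The times $s>t-\delta^2$ contribute at most $C\delta$ to~\eqref{eq:mild}. For the other times, we integrate the estimate of Lem.~\ref{lem:osc} against $k_h(x,y)\,\d y$, and then in $x$ against $\hat\mu^s$ and against $\sigma^s$. By Lem.~\ref{lem:linear}(iii), $\int|x-y|k_h(x,y)\,\d y\le C\delta^2$. So the integrand in~\eqref{eq:mild} differs from $\int V^s\cdot\nabla\phi^s\,P_h(\hat\mu^s-\sigma^s)$ by at most
\[
C(t-s)^{-1/2}\Big(\delta+\int\omega\,P_h\hat\mu^s+\int\omega\,P_h\sigma^s\Big).
\]
Now $\int\omega P_h\hat\mu^s\le Y(s)+\int\omega P_h\sigma^s$, and Lem.~\ref{lem:linear}(i) gives
\[
\int\omega\,P_h\sigma^s\le\min(1,C\delta s^{-d/2})\le C\delta^{1/d}s^{-1/2}.
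\]
Taking the supremum over $f$ and then expectations, we obtain
\[
\E Y(t)\le C\delta^{1/d}+C\int_0^t(t-s)^{-1/2}\,\E Y(s)\,\d s .
\]
The singular Gr\"onwall lemma gives $\E Y(t)\le C\delta^{1/d}$. The claim follows since $W_1(\hat\mu^t,\sigma^t)\le CY(t)+C\sqrt h$.

\emph{Step 2: the estimate for $t\le1$.} Let $(\bnu,\bpsi)$ be the flow of $E_0$ starting from $\hat\bmu^0$. Since $\bphi^t\in\partial E_0(\hat\bmu^t)$, \eqref{eq:monotone} gives
\[
\langle\bphi^t-\bpsi^t,\bnu^t-\bsig^t\rangle\le\langle\bphi^t-\bpsi^t,\hat\bmu^t-\bsig^t\rangle\le2L\bW_1(\hat\bmu^t,\bsig^t).
\]
We apply~\eqref{eq:short} pathwise to $(\bsig,\bphi)$ and $(\bnu,\bpsi)$. With Step~1 and~\eqref{eq:WD}, this yields $\E\,\bW_2(\bsig^t,\bnu^t)^2\le C\delta^{1/d}$. As $\bW_2^2\le C\bW_1$ on bounded domains and $\delta^{1/d}=n^{-\alpha}$, the theorem holds for $t\le1$.

\emph{Step 3: all times.} The previous steps apply from any starting time. Let $t_k=\min(k,t)$. By the triangle inequality and Thm.~\ref{thm:main}(ii),
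\[
\bW_2(\hat\bmu^t,\Ss_t\hat\bmu^0)\le\sum_{0\le k<t}Ce^{-\kappa(t-t_{k+1})}\,\bW_2\big(\hat\bmu^{t_{k+1}},\Ss_{t_{k+1}-t_k}\hat\bmu^{t_k}\big).
\]
Each distance on the right has root mean square at most $Cn^{-\alpha/2}$, and the weights have sum at most $C$. Minkowski's inequality concludes the proof.
\end{proof}

\end{document}
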